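# MINIMAX ESTIMATION IN ARBITRARY NORMS VIA LOCAL ENTROPY

Claude

*Autonomous unpublished manuscript*

We study recovery of an element of a convex class from direct or indirect observations in white noise, with error measured in an arbitrary seminorm. The minimax risk is governed by one geometric sequence: the entropy numbers, in the norm of the loss, of pieces of the class that are small in the norm of the data. The risk lies between the largest term of this sequence and a sum involving logarithmically many terms. Thus Fano's inequality gives the minimax rate in every such problem up to a logarithmic factor, and up to a constant when the sequence has a geometric peak. No basis is required, and no relation between the two norms. For symmetric classes and subgaussian noise we determine the minimax risk within a factor of four. The theory extends to regression and to convex models of distributions. Examples show that the logarithmic gap cannot be closed using the entropy sequence alone.

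**Contents**

1. Introduction
2. Entropy moduli
3. Minimax estimation over convex sets
4. Symmetric sets and subgaussian noise
5. Sampling models
6. Examples
7. The gaps cannot be removed
8. Discussion

Appendix

## 1. Introduction

Suppose that an unknown object $\theta$ is observed through a linear map in white noise:

$$y=A\theta+\varepsilon z. \tag{1}$$

Here $\theta$ lies in a known convex subset $\Theta$ of a vector space $V$, the map $A$ takes $V$ into $\ell_2$, and $z$ has independent $N(0,1)$ coordinates. Error is measured by a seminorm $\|\cdot\|$ on $V$, and we wish to evaluate

$$\mathcal R(\varepsilon)=\inf_{\hat\theta}\sup_{\theta\in\Theta}E\|\hat\theta-\theta\|.$$

The data supply a second seminorm, $|v|=\|Av\|_2$. We assume only that $\Theta$ is totally bounded in both.

Two extreme cases have a general theory.

1. *The loss is the norm of the data.* When $\|\cdot\|=|\cdot|$, the risk is determined by local metric entropy [Le Cam (1973), Birgé (1983), Neykov (2023)].
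2. *The loss is one-dimensional.* For a linear functional, the risk is determined by a modulus of continuity [Donoho and Liu (1991), Donoho (1994)].

Between them lie $L^p$ losses, derivatives and inverse problems. Here progress has depended on special structure. Donoho and Johnstone (1998) solved the squared error problem over Besov and Triebel bodies by using wavelets as an unconditional basis. Donoho, Johnstone, Kerkyacharian and Picard (1995) [DJKP95] extended this to losses for which the same basis is unconditional. They found an entropy exponent in one range of parameters and a modulus exponent in another. We ask what determines the rate when there is no such basis.

Let $e_k(S)$ be the infimum of the radii $\delta$ for which $2^{k-1}$ balls of the *loss* seminorm cover $S$. Define the *entropy moduli*

$$\omega_j(\varepsilon)=\sup_{\theta_0\in\Theta}e_{2^j}\big(\{\theta\in\Theta:\ |\theta-\theta_0|\le 2^{j/2}\varepsilon\}\big),\qquad j=0,1,\dots, \tag{2}$$

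and put $\omega^*=\sup_j\omega_j$. Within a factor of two, $\omega_0$ is the modulus of continuity.

Let $\varepsilon^2d_\varepsilon$ be the minimax mean squared error for estimating $A\theta$ in $\ell_2$. This *effective dimension* $d_\varepsilon$ is at most $\dim A\Theta$ and at most $(\operatorname{diam}A\Theta/\varepsilon)^2$. Let $J$ be the least positive integer with $2^J\ge d_\varepsilon$. Sections 2–4 establish the following.

**THEOREM 1.** *There is an absolute constant $C$ such that, for every $\Theta$, $A$, $\|\cdot\|$ and $\varepsilon$ as above,*

$$\frac1{64}\sup_{j\ge0}\omega_j(\varepsilon)\ \le\ \mathcal R(\varepsilon)\ \le\ C\Big(\sum_{j=0}^J\omega_j(\varepsilon)^{2/3}\Big)^{3/2}. \tag{3}$$

*If $\Theta=-\Theta$, then*

$$\mathcal R(\varepsilon)\le20\sum_{j=0}^J\omega_j(\varepsilon). \tag{4}$$

The lower bound is the usual application of Fano's inequality. The contribution is the converse.

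**COROLLARY 1.** *Always $\mathcal R\le CJ^{3/2}\omega^*$, and $\mathcal R\le CJ\omega^*$ for symmetric classes, where $J=O(\log(1/\varepsilon))$. If $\omega_j\le D\omega^*2^{-\beta|j-j^*|}$ for some $\beta>0$, some $j^*$ and all $j$, then $\mathcal R\asymp\omega^*$, with constants depending only on $D$ and $\beta$.*

So a convex problem is hard only because it contains, for some $k$, about $2^k$ points that are far apart in the loss and within $\varepsilon\sqrt k$ of one another in the data. Other lower bound techniques can improve on this by a logarithmic factor at most. The modulus theory is the case in which the moduli peak at $k=1$. The entropy theory is the case in which they peak at the effective dimension.

Section 2 gives the lower bound and a coding lemma, and Section 3 proves the upper bound by a minimax Bayes argument. Section 4 treats symmetric classes, where a convex minimum contrast estimator is nearly minimax. Section 5 transfers the results to sampled data. Sections 6 and 7 contain examples and counterexamples. Section 8 discusses open points and earlier work.

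## 2. Entropy moduli

We write $K$ for Kullback–Leibler divergence and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $h^2\le K$. Entropy $H$ and mutual information $I$ use natural logarithms. A *label* is a countably valued random variable.

To treat several models together, call $\rho:\Theta\times\Theta\to[0,\infty]$ a *discrepancy of order* $\kappa\in\{1,2\}$ if it vanishes on the diagonal, is lower semicontinuous on $P\times P$ for each polytope $P\subset\Theta$, and satisfies

$$\rho(\theta_0+t(\theta-\theta_0),\theta_0)\le t^\kappa\rho(\theta,\theta_0),\qquad0<t\le1.$$

Put

$$U_j(\theta_0)=\{\theta\in\Theta:\rho(\theta,\theta_0)\le2^j\},\qquad\omega_j[\rho]=\sup_{\theta_0}e_{2^j}(U_j(\theta_0)).$$

The choice $\rho=|\theta-\theta_0|^2/\varepsilon^2$ has order 2 and gives (2). Contraction toward $\theta_0$ shows that

$$\omega_j[\rho]\le\omega_j[w\rho]\le w^{-1/\kappa}\omega_j[\rho],\qquad0<w\le1. \tag{5}$$

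**THEOREM 2.** *If the laws of the data satisfy $K(\mathbb P_\theta,\mathbb P_{\theta_0})\le\rho(\theta,\theta_0)$, the minimax risk is at least $\sup_j\omega_j[\rho]/64$.*

**PROOF.** Let $k=2^j$ and $\delta<\omega_j[\rho]$. Some $U_j(\theta_0)$ contains $M=2^{k-1}+1$ points more than $\delta$ apart. Contract them toward $\theta_0$ by the factor $1/8$. Their divergences from $\theta_0$ are now at most $k/8$.

If a test among them has average success probability $p$, data processing gives $\mathrm{kl}(p,1/M)\le k/8$, where kl is the binary divergence. But $\mathrm{kl}(3/4,1/M)>k/8$. Indeed, it exceeds $0.13$ for $k=1$, exceeds $0.36$ for $k=2$, and is at least $\{3(k-1)/4-1\}\log2$ for $k\ge4$. Hence every test errs with probability at least $1/4$, and every estimator has error at least $\delta/16$ with that probability. ∎

The upper bounds use the moduli through the following lemma.

**LEMMA 1.** *Let $\eta,\bar\eta$ be random points of a polytope $P\subset\Theta$ with $E\rho(\eta,\bar\eta)\le B2^j$. Put $b=1+B^{1/\kappa}$ and let $\delta>\omega_j[\rho]$. There are a label $c=c(\eta,\bar\eta)$ and a point $a=a(c,\bar\eta)$ such that*

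$$H(c)\le2^j+\log b,\qquad E\|\eta-a\|\le b\delta.$$

*If $j=0$, then also $E\|\eta-\bar\eta\|\le2b\delta$.*

**PROOF.** For each $\theta_0\in P$, cover $U_j(\theta_0)\cap P$ by $2^{2^j-1}$ open balls of radius $\delta$, with centers $t_m(\theta_0)$. By compactness and lower semicontinuity, the same balls serve in a neighborhood of $\theta_0$. So finitely many lists of centers suffice, and the choice can be made measurable.

Let $L$ be the least positive integer with $\rho(\eta,\bar\eta)\le L^\kappa2^j$. Then $EL\le b$. The point $\tilde\eta=\bar\eta+(\eta-\bar\eta)/L$ belongs to $U_j(\bar\eta)$. Let $m$ index the first ball containing it, and set

$$c=(L,m),\qquad a=\bar\eta+L(t_m(\bar\eta)-\bar\eta).$$

Then $\|\eta-a\|\le L\delta$. Also $H(L)\le1+\log EL$ and $H(m)\le(2^j-1)\log2$. If $j=0$, one ball contains both $\tilde\eta$ and $\bar\eta$, so $\|\eta-\bar\eta\|\le2L\delta$. ∎

## 3. Minimax estimation over convex sets

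The proof of (3) has four steps.

1. Bound the risk by the distance between the parameter and a draw from its posterior distribution (Section 3.1).
2. Show that, at a suitable time during sampling, a label of small entropy has little effect on the conditional mean of either point (Section 3.2).
3. Use this to halve the length of a description of their difference repeatedly, paying one entropy modulus each time (Section 3.3).
4. Represent white noise as a sample of many weak observations (Section 3.4).

### 3.1. Minimax Bayes estimation

For a finitely supported prior $\pi$, let $\mathcal B(\pi)$ be the Bayes risk among estimators with values in the convex hull of its support. A standard argument, recalled in the Appendix, gives

$$\mathcal R\le\sup_\pi\mathcal B(\pi). \tag{6}$$

This is our only use of total boundedness.

Fix $\pi$. Draw $\theta\sim\pi$, and then $X_1,\dots,X_N$ independently from a law $P_\theta$ on a standard Borel space. Write $X^i=(X_1,\dots,X_i)$. Let $\theta'$ be a draw from the posterior given $X^N$, conditionally independent of $\theta$. Then

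$$(\theta',X^N)\overset d=(\theta,X^N),\qquad\mathcal B(\pi)\le E\|\theta-\theta'\|. \tag{7}$$

The inequality follows by using the posterior mean and Jensen's inequality.

For a finitely supported measure $\nu$, let $m_\nu$ be its mean and let $P_\nu=\int P_\theta\,\nu(d\theta)$. With $\gamma=\kappa/(\kappa+1)$, put

$$S_J[\rho]=\Big(\sum_{j=0}^J\omega_j[\rho]^\gamma\Big)^{1/\gamma}.$$

**THEOREM 3.** *Let $J\ge1$, let $N\ge4J$ be even, and let $\rho$ be a discrepancy of order $\kappa$. Suppose that*

[A1] $\rho(m_\nu,m_{\nu'})\le8Nh^2(P_\nu,P_{\nu'})$ *for all probability measures $\nu,\nu'$ on the support of $\pi$;*

[A2] $E\rho(\theta,E[\theta\mid X^{N/2}])\le2^{J+1}$.

*Then $E\|\theta-\theta'\|\le CS_J[\rho]$ for an absolute constant $C$.*

### 3.2. Short labels do not move conditional means

For a label $c$, set

$$\eta_i=E[\theta\mid c,X^i],\qquad\eta_i'=E[\theta'\mid c,X^i],\qquad\bar\eta_i=E[\theta\mid X^i]=E[\theta'\mid X^i].$$

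All three lie in $\Theta$, by convexity. The label may depend on $\theta$, on $\theta'$ and on all the data.

**LEMMA 2.** *Assume* [A1]. *Every set of $\ell$ indices in $\{0,\dots,N-1\}$ contains an $i$ with*

$$E\rho(\eta_i,\bar\eta_i)+E\rho(\eta_i',\bar\eta_i)\le64NH(c)/\ell.$$

**PROOF.** Let $\nu$ and $\bar\nu$ be the laws of $\theta$ given $(c,X^i)$ and given $X^i$, respectively. Let $Q$ be the law of $X_{i+1}$ given $(c,X^i)$. Since the law of $X_{i+1}$ given $X^i$ is $P_{\bar\nu}$,

$$EK(Q,P_{\bar\nu})=I(c;X_{i+1}\mid X^i).$$

Write $Q=\int Q_\theta\,\nu(d\theta)$, where $Q_\theta$ is the law of $X_{i+1}$ given $(\theta,c,X^i)$. Joint convexity of $K$ gives

$$EK(Q,P_\nu)\le EK(Q_\theta,P_\theta)=I(c;X_{i+1}\mid\theta,X^i).$$

By the triangle inequality for $h$,

$$Eh^2(P_\nu,P_{\bar\nu})\le2I(c;X_{i+1}\mid X^i)+2I(c;X_{i+1}\mid\theta,X^i).$$

By the chain rule, the right side sums over $i$ to at most $4H(c)$. Hence [A1] gives $\sum_iE\rho(\eta_i,\bar\eta_i)\le32NH(c)$. By (7), the observations are also independent with law $P_{\theta'}$ given $\theta'$, so the same argument applies to $\eta_i'$. Add the two bounds and average. ∎

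### 3.3. Dyadic descent

We prove Theorem 3. The quantity to follow is

$$G(c,i)=E\big\|E[\theta-\theta'\mid c,X^i]\big\|.$$

By Jensen's inequality it is nondecreasing in $i$, for every seminorm.

Choose numbers $\delta_j>\omega_j[\rho]$. Put $S=\sum_{j\le J}\delta_j^\gamma$, $w_J=1$ and $w_j=\delta_j^\gamma/(4S)$ for $j<J$. Starting at $N/2$, lay out consecutive blocks of indices of lengths

$$\lceil w_{J-1}N\rceil,\ \dots,\ \lceil w_0N\rceil.$$

Their total length is at most $N/4+J\le N/2$. Set $B=2304$ and $b=1+B^{1/\kappa}$.

For $j=J,J-1,\dots,0$ we construct a label $c_{j+1}$ and a time $i_j$, with $i_J\le\dots\le i_0$. The conditional means $\eta,\eta',\bar\eta$ for this label and time will satisfy

$$E\,w_j\rho(\eta,\bar\eta)\le B2^j,\qquad E\,w_j\rho(\eta',\bar\eta)\le B2^j. \tag{8}$$

Begin with $c_{J+1}=(\theta,\theta')$ and $i_J=N/2$. Then (8) follows from [A2] and (7), and $G(c_{J+1},i_J)=E\|\theta-\theta'\|$.

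Suppose that (8) holds for some $j\ge1$. Apply Lemma 1, with discrepancy $w_j\rho$, to $(\eta,\bar\eta)$ and to $(\eta',\bar\eta)$. Let $c_j$ be the resulting pair of labels, and $a,a'$ the resulting points. Then

$$H(c_j)\le2(2^j+\log2305)\le18\cdot2^j.$$

With $v=\eta-\eta'$ and $\tilde v=a-a'$, (5) gives

$$E\|v-\tilde v\|\le2b\,w_j^{-1/\kappa}\delta_j.$$

The label $c_j$ is a function of $(c_{j+1},X^{i_j})$, so

$$E[\theta-\theta'\mid c_j,X^{i_j}]=E[v\mid c_j,X^{i_j}].$$

Since $\tilde v$ is a function of $(c_j,X^{i_j})$, this conditional mean is within $E\|v-\tilde v\|$ of $\tilde v$ in expected norm. Therefore

$$G(c_{j+1},i_j)\le G(c_j,i_j)+4b\,w_j^{-1/\kappa}\delta_j. \tag{9}$$

Now apply Lemma 2 to $c_j$ and the next block. It provides a time $i_{j-1}\ge i_j$ at which (8) holds with $j-1$ in place of $j$, because $64\cdot18\cdot2^j=B2^{j-1}$. By monotonicity, $G(c_j,i_j)\le G(c_j,i_{j-1})$.

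At $j=0$, the last assertion of Lemma 1 gives $G(c_1,i_0)\le4b\,w_0^{-1/\kappa}\delta_0$. Adding the inequalities (9),

$$E\|\theta-\theta'\|\le4b\sum_{j=0}^Jw_j^{-1/\kappa}\delta_j\le4b\,\{\delta_J+(4S)^{1/\kappa}S\}\le20b\,S^{1/\gamma}.$$

Let $\delta_j\downarrow\omega_j[\rho]$. ∎

### 3.4. White noise

Let $\rho=|\theta-\theta_0|^2/\varepsilon^2$. For a finite prior, we may project the data onto the span of $A(\operatorname{supp}\pi)$. By sufficiency, (1) is then equivalent to observing

$$X_i=A\theta/(\varepsilon\sqrt N)+z_i,\qquad i=1,\dots,N,$$

with independent standard Gaussian vectors $z_i$. Take $N$ even and so large that $N\ge4J$ and $\rho\le N$ on the support.

The Cauchy–Schwarz inequality gives

$$\Big(\int\varphi\,d(P-Q)\Big)^2\le2h^2(P,Q)\int\varphi^2\,d(P+Q). \tag{10}$$

Use $\varphi(x)=\langle u,x-A\theta_0/(\varepsilon\sqrt N)\rangle$, where $\theta_0$ is a support point and $u$ is a unit vector along $A(m_\nu-m_{\nu'})$. The second moment of $\varphi$ is at most 2 under either mixture, which proves [A1].

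Half of the sample is equivalent to (1) at noise level $\sqrt2\varepsilon$. Contracting those data by $1/\sqrt2$ toward a point of $A\Theta$ keeps their mean in $A\Theta$ and restores the noise level $\varepsilon$. So

$$\text{the minimax mean squared error for }A\theta\text{ at level }\sqrt2\varepsilon\text{ is at most }2\varepsilon^2d_\varepsilon. \tag{11}$$

This gives [A2]. Theorems 2 and 3, with (6) and (7), prove (3).

**REMARKS.**

(i) The upper bound (3) also holds for $(E\|\hat\theta-\theta\|^2)^{1/2}$. When $\kappa=2$, the integer in Lemma 1 satisfies $(EL^2)^{1/2}\le b$. The descent uses only Jensen's inequality and the triangle inequality for the loss.

(ii) Convexity is essential. Let $\Theta$ consist of $(0,0)$ and the points $(x,1)$ with $x\in\mathbb R^d$ and $\|x\|_2=d^{1/5}$. Observe $x$ with unit noise and estimate the last coordinate. For large $d$ every $\omega_j$ is zero. Yet the risk tends to $1/2$, because the uniform mixture over the sphere becomes indistinguishable from pure noise.

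## 4. Symmetric sets and subgaussian noise

Assume now that $\Theta=-\Theta$. Call a random vector $\zeta$ *$\varepsilon$-subgaussian* if $Ee^{\langle u,\zeta\rangle}\le e^{\varepsilon^2\|u\|_2^2/2}$ for all $u$. Define

$$\Omega(\varepsilon)=\sup\{E\|\xi\|:\ \xi\in\Theta\text{ is finitely valued and }A\xi\text{ is }\varepsilon\text{-subgaussian}\}.$$

This is the modulus of continuity with the constraint $|\xi|\le\varepsilon$ replaced by a constraint in distribution.

### 4.1. The subgaussian modulus

**THEOREM 4.** $\mathcal R(\varepsilon)\le2\Omega(\varepsilon)\le20\sum_{j=0}^J\omega_j(\varepsilon)$.

**PROOF.** For $\theta,\theta'$ as in (7), we have $A\theta+\varepsilon z=A\theta'+\varepsilon z'$, where $z$ and $z'$ are each standard Gaussian. So $\xi=(\theta-\theta')/2$ lies in $\Theta$, and $A\xi=\varepsilon(z'-z)/2$ is $\varepsilon$-subgaussian by convexity of the exponential. With (6), this proves the first inequality.

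For the second, take any admissible $\xi$. The variational formula for $K$ gives, for any random variable $c$,

$$E\big|E[\xi\mid c]\big|^2\le2\varepsilon^2I(\xi;c). \tag{12}$$

First let $c=A\xi+\sqrt2\varepsilon z$, with $z$ independent of $\xi$. Then $I(\xi;c)\le E|\xi|^2/(4\varepsilon^2)$. By (11), (12) and Pythagoras' theorem,

$$E|\xi|^2\le\tfrac12E|\xi|^2+2\varepsilon^2d_\varepsilon.$$

Hence $E|\xi|^2\le4\cdot2^J\varepsilon^2$.

Put $\eta_J=\xi$. Given $\eta_j$ with $E|\eta_j|^2\le16\cdot2^j\varepsilon^2$, apply Lemma 1 with $\bar\eta=0$, $B=16$, $b=5$ and $\delta_j>\omega_j$. This yields a label $c_j$ with $H(c_j)\le4\cdot2^j$. Set

$$\eta_{j-1}=E[\eta_j\mid c_j]=E[\xi\mid c_j].$$

Then $E\|\eta_j-\eta_{j-1}\|\le10\delta_j$. By (12), $E|\eta_{j-1}|^2\le16\cdot2^{j-1}\varepsilon^2$, so the construction continues. Finally $E\|\eta_0\|\le10\delta_0$. Add these bounds. ∎

This completes the proof of Theorem 1.

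### 4.2. Minimum contrast estimates are nearly minimax

In this subsection $V$ and the data space are finite-dimensional, and $\Theta$ is compact. Let $\mathcal R_{SG}$ be the minimax risk from $y=A\theta+\zeta$, where the supremum is also taken over all $\varepsilon$-subgaussian laws for $\zeta$.

**THEOREM 5.** *We have $\Omega/2\le\mathcal R_{SG}\le2\Omega$. For each $\delta>0$ there are finitely many vectors $u_l$ and weights $\lambda_l\ge0$ for which*

$$\hat\theta\in\arg\min_{t\in\Theta}\sum_l\lambda_l\cosh\langle u_l,y-At\rangle \tag{13}$$

*has risk at most $2\Omega+\delta$, for all $\theta\in\Theta$ and all $\varepsilon$-subgaussian noise laws.*

By Theorems 2 and 4, this convex program is also within a factor $CJ$ of minimax under Gaussian noise.

**PROOF.** For the lower bound, take an admissible $\xi$ and multiply it by a random sign, so that $E\xi=0$. Use it as the parameter, and use $A\xi'$ as the noise, where $\xi'$ is an independent copy. The data $A(\xi+\xi')$ are symmetric in $\xi$ and $\xi'$. So every estimator satisfies

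$$2E\|\hat\theta-\xi\|\ge E\|\xi-\xi'\|\ge E\|\xi\|.$$

For the upper bound, let $\Psi$ be the cone of finite nonnegative combinations of the functions

$$x\mapsto e^{-\varepsilon^2\|u\|_2^2/2}\cosh\langle u,x\rangle-1.$$

Each $\psi\in\Psi$ is even and convex, and $E\psi(\zeta)\le0$. The probability measures $\nu$ on $\Theta$ form a weakly compact convex set, so the minimax theorem gives

$$\inf_{\psi\in\Psi}\max_{v\in\Theta}\{\|v\|-\psi(Av)\}=\max_\nu\inf_{\psi\in\Psi}\int\{\|v\|-\psi(Av)\}\,\nu(dv).$$

The inner infimum on the right is $-\infty$ unless the symmetrization of $\nu$ has an $\varepsilon$-subgaussian image under $A$. In that case it equals $\int\|v\|\,d\nu$. This is at most $\Omega$, since conditional expectations on fine finite partitions preserve subgaussianity.

Hence some $\psi$ satisfies $\|v\|\le\Omega+\delta/2+\psi(Av)$ on $\Theta$. Let $\hat\theta$ minimize $\psi(y-At)$, and put $v=(\hat\theta-\theta)/2\in\Theta$. Then

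$$\psi(Av)\le\tfrac12\psi(\zeta)+\tfrac12\psi(y-A\hat\theta)\le\psi(\zeta).$$

Take expectations. ∎

## 5. Sampling models

Let $\tilde{\mathcal R}(n)$ be the minimax risk from $n$ independent observations with law $P_\theta$. We assume that $\Theta$ is convex, and totally bounded in the loss and in total variation. Symmetry is no longer assumed.

### 5.1. Sampling is not harder

**THEOREM 6.** *Let $\rho$ be a discrepancy with $\rho(m_\nu,m_{\nu'})\le4nh^2(P_\nu,P_{\nu'})$ for all finitely supported $\nu,\nu'$. Then*

$$\tilde{\mathcal R}(n)\le CS_{J_n}[\rho],\qquad J_n=\lceil\log_24n\rceil.$$

**PROOF.** Take a large even $N$. Consider $N$ observations, each drawn from $P_\theta$ with probability $n/(2N)$ and blank otherwise. This multiplies $h^2$ by $n/(2N)$, so [A1] holds. Also [A2] holds, since $\rho\le8n$.

With probability at least $1/2$, independently of $\theta$, at most $n$ observations are not blank. So the Bayes risk from $n$ observations is at most twice the Bayes risk in this experiment. Apply Theorem 3 and (6). ∎

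### 5.2. Implications

Let $\Theta$ be a convex class of functions $f$ on a probability space $(\mathcal X,\mu)$, totally bounded in $L^2(\mu)$ and in the loss. Take $|\cdot|$ to be the $L^2(\mu)$ norm. Consider two models.

1. *Density estimation.* The observations have density $f$, with $1/M\le f\le M$.
2. *Regression.* The observations are copies of $(U,f(U)+\sigma z)$, with $U\sim\mu$ and $\sup_x|f(x)|\le M$.

**COROLLARY 2.** *In either model, with $\varepsilon=n^{-1/2}$ and constants depending only on $M$ and $\sigma$,*

$$c\,\omega^*(\varepsilon)\le\tilde{\mathcal R}(n)\le C\Big(\sum_{j=0}^{J_n}\omega_j(\varepsilon)^{2/3}\Big)^{3/2}.$$

*Thus the risks in white noise, density estimation and regression agree within a factor $O(\log^{3/2}n)$, for every such class and every seminorm. They agree within constants under the peak condition of Corollary 1.*

**PROOF.** For densities, $K\le M|f-g|^2$ and $|f-g|^2\le4Mh^2$, and $P_\nu$ has density $m_\nu$. For regression, $K=|f-g|^2/(2\sigma^2)$. Applying (10) to $\varphi(u,y)=y\,(m_\nu-m_{\nu'})(u)$ gives

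$$|m_\nu-m_{\nu'}|^2\le4(M^2+\sigma^2)\,h^2(P_\nu,P_{\nu'}).$$

Use Theorems 2 and 6, and absorb constants by (5). ∎

There is no condition on smoothness or dimension, so the corollary does not rely on asymptotic equivalence of the experiments.

### 5.3. Fano's exponent is correct in convex models

Suppose that $\theta\mapsto P_\theta$ is affine. This covers convex classes of distributions, mixture models and deconvolution. Both $nh^2$ and $nK$ are then discrepancies of order 1. Theorem 6 applies to the first and Theorem 2 to the second.

With unbounded likelihood ratios these two discrepancies need not be comparable. The next result avoids the comparison, at a subpolynomial price. Write $\omega_n^*=\sup_j\omega_j[nK]$.

**THEOREM 7.** *For an affine model and every integer $1\le T\le n$,*

$$\omega_n^*/64\le\tilde{\mathcal R}(n)\le CT4^T\omega_n^*+2^Te_{2^{T^2}}(\Theta).$$

*If $e_k(\Theta)=O(k^{-\beta})$ for some $\beta>0$, then $\tilde{\mathcal R}(n)\le\omega_n^*\exp\{O(\sqrt{\log n})\}$.*

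The proof is in the Appendix.

## 6. Examples

### 6.1. The classical cases

For a linear functional, each local set maps onto an interval. Hence $\omega_j\le2^{j/2+1-2^j}\omega_0$, and $\mathcal R\asymp\omega_0$.

If $\|\cdot\|=|\cdot|$, then $\omega_j\le\min(2^{j/2}\varepsilon,\omega^*)$. By Remark (i), the ratio $x=\varepsilon\sqrt{d_\varepsilon}/\omega^*$ satisfies $x\le C(1+\log_+x)^{3/2}$, and so is bounded. Both classical characterizations therefore follow without logarithms.

### 6.2. Besov bodies

Let $\Theta$ be the unit ball of the sequence space $\mathbf b^\alpha_{p,q}$, and let the loss be $\mathbf b^s_{p',q'}$, in the notation of Donoho and Johnstone (1998). Assume $1\le p,q,p',q'\le\infty$, $s\ge0$, $\alpha>(1/p-1/2)_+$ and $\alpha-s>(1/p-1/p')_+$.

For $0<\vartheta<1$, put $1/p_\vartheta=(1-\vartheta)/2+\vartheta/p$. By Hölder's inequality, a local set of radius $r$ lies in a ball of $\mathbf b^{\vartheta\alpha}_{p_\vartheta,\infty}$ of radius $2r^{1-\vartheta}$. If $\vartheta\alpha-s>(1/p_\vartheta-1/p')_+$, the unit ball of that space has entropy numbers $O(k^{s-\vartheta\alpha})$ in the loss [Edmunds and Triebel (1996)]. With $k_*=\varepsilon^{-2/(2\alpha+1)}$ and $\vartheta_*=(2s+1)/(2\alpha+1)$, this reads

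$$\omega_j\le C\,k_*^{s-\alpha}\,(2^j/k_*)^{(\alpha+1/2)(\vartheta_*-\vartheta)}.$$

Values of $\vartheta$ on both sides of $\vartheta_*$ are allowed exactly when $(2\alpha+1)p>(2s+1)p'$. The bound then has a geometric peak, and Theorem 1 gives $\mathcal R=O(\varepsilon^{2(\alpha-s)/(2\alpha+1)})$. This is the known minimax rate, and the condition describes the dense zone of [DJKP95].

### 6.3. Conditional stability

In inverse problems one often has an inequality

$$\|v\|\le D\,|v|^{1-\vartheta}\|v\|_+^\vartheta,\qquad v\in\Theta-\Theta,$$

for a third seminorm $\|\cdot\|_+$. Inserting a good estimate of $A\theta$ gives risk $O((\varepsilon\sqrt{d_\varepsilon})^{1-\vartheta})$. Compactness in the third seminorm improves this by a power.

**COROLLARY 3.** *Suppose also that $\Theta$ has entropy numbers $O(k^{-\beta})$ in $\|\cdot\|_+$, and that $\lambda=(1-\vartheta)/2-\beta\vartheta\ne0$. Then*

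$$\mathcal R(\varepsilon)=O\big(\varepsilon^{1-\vartheta}\max(1,d_\varepsilon)^{\max(\lambda,0)}\big).$$

**PROOF.** Intersect a local set with a cover of $\Theta$ in $\|\cdot\|_+$. The stability inequality bounds the diameter of each piece, giving $\omega_j\le C\varepsilon^{1-\vartheta}2^{j\lambda}$. Apply (3). ∎

For an example using no basis, take the shallow network class $\Theta_m$. This is the closed convex hull of the functions $\pm(u\cdot x+t)_+^m$, with $\|u\|_2=1$ and $-2\le t\le2$, on the unit ball of $\mathbb R^d$, $d\ge2$. Observe the function in white noise, and measure error in the Sobolev norm $H^s$, for an integer $s\ge1$.

Put $\alpha=(d+2m+1)/2$. The $L^2$ entropy numbers of $\Theta_m$ are $O(k^{-\alpha/d})$ [Siegel and Xu (2024)], so $d_\varepsilon=O(\varepsilon^{-2d/(2\alpha+d)})$. Derivatives of order $l\le m$ lie in a multiple of $\Theta_{m-l}$, so the $H^m$ entropy numbers are $O(k^{-(d+1)/(2d)})$. Corollary 3 with $\vartheta=s/m$ gives

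$$\mathcal R(\varepsilon)=O\big(\varepsilon^{2(\alpha-s)/(2\alpha+d)}\big),\qquad s<\frac{md}{2d+1}.$$

This is sharp. The class $\Theta_m$ contains a ball of $H^\alpha$ [Mao, Siegel and Xu (2024)], for which this is the classical minimax rate.

## 7. The gaps cannot be removed

**THEOREM 8.** *Take $A$ to be the identity and $\varepsilon=1$, and let $m\ge1$.*

(a) *On the cube $[-1,1]^d$, $d=2^{m+1}-1$, there are two norms, both with $1/5\le\omega_j\le7$ for $j\le m$ and with $\omega^*\le7$. One has $\mathcal R\le1$, and the other has $\mathcal R\ge cm$.*

(b) *There are a symmetric polytope and a norm with $\Omega\ge m$ and $\mathcal R\le3$.*

The proofs are in the Appendix. Part (a) shows that both the largest modulus and the sum of the moduli can give the true order of the risk. In particular, the factor $J$ for symmetric classes in Corollary 1 is best possible.

Part (b) shows that Gaussian noise is not least favorable among subgaussian noises, even up to constants. So Theorem 5 does not extend to the Gaussian risk with a constant factor.

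## 8. Discussion

### 8.1. Refinements

*8.1.1. Precise orders.* We have not found a formula for the Gaussian risk that is always correct up to a constant. By Theorem 8, none of $\omega^*$, $\sum_{j\le J}\omega_j$ and $\Omega$ is one. We also do not know whether (4) holds, with some constant, without symmetry, or whether the factor in Theorem 7 can be made polylogarithmic.

*8.1.2. Computation and adaptation.* Our estimators depend on the class and the loss, and they come from a minimax theorem. We give no bound on the number of terms in (13). Wavelet shrinkage remains far simpler where it applies.

### 8.2. Relation to other work

Entropy upper bounds originate with Le Cam (1973) and Birgé (1983), and were developed by Yang and Barron (1999). Their general form concerns losses controlled by the statistical distance. Entropy in a second metric has long been used for lower bounds, and Theorem 2 is of that kind. Neykov (2023) obtained the order of the Euclidean risk over every bounded convex set. Pathak and Zhivotovskiy (2026) relate that risk to Gaussian width.

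For one linear functional, the sharpness of two-point bounds on convex sets is due to Donoho and Liu (1991) and Donoho (1994). See also Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Theorems 1 and 7 extend this principle to parameters in any normed space, with Fano's inequality in place of the two-point bound.

The closest work on general norms is that of Juditsky and Nemirovski (2018, 2020). They construct computable estimates for (1). They prove near-optimality when the class and the dual ball of the loss are ellitopes or spectratopes, which are sets defined by quadratic constraints. We remove those assumptions but lose computability. The estimator (13) is related to their polyhedral estimate and to the optimal recovery argument of [DJKP95].

Several ingredients are borrowed. The choice of a good time by the chain rule appears in Yang and Barron (1999), and in the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012). Inequality (12) is standard; compare Russo and Zou (2016). The dyadic summation descends from Dudley (1967), and Asadi, Abbe and Verdú (2018) combined chaining with mutual information. Without a constraint, the risk is $\varepsilon E\|z\|$. In that case our lower bound is the dual Sudakov inequality, and $\Omega\asymp\mathcal R$ is the comparison theorem of Talagrand (1987).

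## APPENDIX

**PROOF OF (6).** Choose a finite set $F\subset\Theta$ that approximates every parameter within $\delta$, both in the loss and in total variation of the data. Estimators with values in $\operatorname{conv}F$ form a convex class, and the loss is convex. Separation in $\mathbb R^F$ therefore gives such an estimator with risk at most $\sup_\pi\mathcal B(\pi)+\delta$ on $F$. Its risk on $\Theta$ is larger by at most $\delta(1+\operatorname{diam}\Theta)$. Let $\delta\to0$. ∎

**PROOF OF THEOREM 7.** The lower bound is Theorem 2. For the upper bound, fix a finite prior, put $\rho=nK$, and let $\delta>\omega_n^*$. Take $T$ consecutive blocks of observations, each of length $\lfloor n/T\rfloor\ge n/(2T)$.

For $l=T,\dots,1$ we maintain a label $c_l$ with $H(c_l)\le3\cdot2^{lT}$. It is a function of $\theta$ and of the observations preceding the next block. We also maintain a point $a_l$, which is a function of $c_l$ and those observations. Put $\Delta_l=E\|\theta-a_l\|$. Begin with a cover of $\Theta$, so that $\Delta_T$ exceeds $e_{2^{T^2}}(\Theta)$ by as little as we please.

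At a time $i$ in the next block, affinity shows that $X_{i+1}$ has law $P_{\eta_i}$ given $(c_l,X^i)$, and law $P_{\bar\eta_i}$ given $X^i$. By the chain rule, some such $i$ satisfies

$$E\rho(\eta_i,\bar\eta_i)=nI(c_l;X_{i+1}\mid X^i)\le2TH(c_l)\le B2^{(l-1)T},\qquad B=6T2^T.$$

Jensen's inequality gives $E\|\eta_i-a_l\|\le\Delta_l$, and hence $E\|\theta-\eta_i\|\le2\Delta_l$.

If $l>1$, apply Lemma 1 with $j=(l-1)T$ to obtain $c_{l-1}$ and $a_{l-1}$. The entropy bound persists, because $\log(1+B)\le2\cdot2^T$. If $l=1$, put $a_0=\bar\eta_i$ and use the last assertion of that lemma. In both cases

$$\Delta_{l-1}\le2\Delta_l+2(1+B)\delta.$$

The point $a_0$ depends on the data alone. Iterating and using (6) proves the first assertion.

For the second, we may suppose that $\Theta$ contains two points at positive distance. The divergence of either from their midpoint is at most $\log2$. Contraction by $1/n$ gives $\omega_n^*\ge c/n$. Now take $T=\lceil(\beta^{-1}\log_2n)^{1/2}\rceil$. ∎

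**PROOF OF THEOREM 8(a).** Split $x$ into blocks $x_i\in\mathbb R^{2^i}$, $0\le i\le m$, and put $r_i(x)=2^{-i/2}\|x_i\|_2$. The two norms are $\max_ir_i$ and $\sum_ir_i$.

For the first, the estimator 0 has risk at most 1. The second dominates $\sum_i2^{-i}\|x_i\|_1$, so a prior of independent signs gives risk at least $c(m+1)$.

For $j\le m$ and $k=2^j$, the local set at 0 contains the cube of block $j$, which has volume $2^k$. A Euclidean ball of radius $\delta\sqrt k$ in $\mathbb R^k$ has volume at most $(2\pi e)^{k/2}\delta^k$. So $\omega_j\ge(2\pi e)^{-1/2}>1/5$ for both norms.

For the upper bound, we cover the Euclidean ball of radius $2^{j/2}$ in the larger norm. By Cauchy–Schwarz, the blocks $i\ge j-4$ contribute at most $\sqrt{32}$. For $l\ge5$, approximate block $j-l$ to Euclidean accuracy $2^{j/2-l}$, using $(l+2)2^{j-l}$ bits. This takes at most $2^{j-1}$ bits in all, and none if $j<5$. It adds an error of at most $\sum_{l\ge5}2^{-l/2}<1$. Hence $\omega_j\le7$ for all $j$. ∎

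**PROOF OF THEOREM 8(b).** Take a rooted tree of height $m$. A node $v$ at depth $i<m$ carries a coordinate block of dimension $k_v=k_i$. It has $2^{k_v}$ children $u$, marked by the sign vectors $s_u\in\{\pm1\}^{k_v}$. By choosing $k_0,k_1,\dots$ in turn, we can make $\tau=\sum_vk_v^{-1/4}$ arbitrarily small.

For a leaf $\ell$, let $t_\ell$ equal $s_u$ in block $v$ for each edge $v\to u$ on the path to $\ell$, and zero elsewhere. Put

$$\Theta=\operatorname{conv}\{\pm t_\ell\},\qquad\|x\|=\sum_vk_v^{-1/2}\|x_v\|_2.$$

For a uniform random leaf, $t_\ell$ is 1-subgaussian by successive conditioning, and its norm is $m$. So $\Omega\ge m$.

Write $\theta=\sum p_\ell t_\ell$ with $\sum|p_\ell|\le1$. Let $F_u$ be the sum of $|p_\ell|$ over the leaves in the subtree at $u$. Then $\theta_v=\sum_uP_us_u$, summed over the children of $v$, with $|P_u|\le F_u$. Put $r_v=k_v^{-1/2}\|\theta_v\|_2$. Let $M_u$ be the sum of $r_v$ over the subtree at $u$, so that $M_u=0$ for leaves.

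Split the data into independent copies $y',y''$ with noise variance 2. The estimate $\hat r_v=(\|y'_v\|_2^2/k_v-2)_+^{1/2}$ has $E|\hat r_v-r_v|\le2k_v^{-1/4}$. The corresponding sums therefore satisfy $\sum_uE|\hat M_u-M_u|\le2m\tau$.

Let $\Pi_v$ project onto the leading $\lceil\sqrt{k_v}\rceil$ eigenvectors of $\sum_u\hat M_us_us_u^{\mathsf T}$, again summed over the children of $v$. Set $\hat\theta_v=\Pi_vy''_v$. The noise in this estimate contributes at most $2\tau$ to the risk.

It remains to bound the bias. If $|q_u|\le\hat M_u$, then Cauchy–Schwarz and the trace bound on the remaining eigenvalues give

$$k_v^{-1/2}\Big\|(I-\Pi_v)\sum_uq_us_u\Big\|_2\le k_v^{-1/4}\sum_u\hat M_u.$$

Call a nonroot node $u$ *faint* if $F_u>M_u$. Take $q_u$ to be $P_u$ truncated at $\pm\hat M_u$. The normalized bias in block $v$ is then at most

$$\sum_{u\text{ faint}}F_u+\sum_u|\hat M_u-M_u|+k_v^{-1/4}\sum_u\hat M_u. \tag{14}$$

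It is also at most $r_v$.

Use the bound $r_v$ on the subtrees of faint nodes, and (14) elsewhere. The faint nodes with no faint ancestor have disjoint subtrees, so their values $F_u$ sum to at most 1. Their subtrees therefore contribute $\sum M_u\le1$, and the first terms of (14) contribute at most 1. The remaining terms have expectation $O(m\tau)$. Thus $\mathcal R\le2+O(m\tau)$, which is at most 3 for small $\tau$. ∎
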